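# Kernel Ridge Regression with a Linear Component: Sharp Lower Bounds and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing and Wang (2026) augment kernel ridge regression (KRR) with an unpenalized linear term and prove a risk bound that exceeds their bound for KRR by at most $\sigma^2d/n$. We determine how far this comparison of bounds extends to the in-sample risks themselves. Suppose that the target has empirical norm at most one and that KRR attains risk $r$. For any full-rank fixed design with distinct points, the worst-case risk of the optimally tuned augmented predictor, over all such kernels and targets, is asymptotically $3(r/16)^{2/3}$, provided that $r\to0$, $nr\to\infty$ and $d/n=o(r^{2/3})$. The loss comes from projecting the linear functions out of the kernel. In the same regime, with Gaussian noise, the minimax risk among all procedures that see only the projected kernel is asymptotically $r^{2/3}/3$. When the target may contain an unknown linear trend, a ridge penalty and early-stopped backfitting leave the worst case unchanged. The exponent is attained by the Gaussian kernel with bandwidth proportional to $d$, standard Gaussian covariates and $n=d^3$. There, for an explicit target, KRR has risk $O(n^{-1/2})$ and every data-driven tuning of the augmented predictor has risk at least of order $n^{-1/3}$.

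## 1 Introduction

Kernel ridge regression is often fitted together with a few unpenalized terms, most commonly a linear trend. These terms protect simple signals from shrinkage, and their cost appears to be no more than the variance of a few extra coefficients.

Consider observations $(Y_i,X_i)\in\mathbb R\times\mathbb R^d$ satisfying
$$Y_i=f^*(X_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design, with $\sigma>0$ fixed. Write $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$, and let $\mathcal R(f-f^*)=\mathbb E\|f-f^*\|_n^2$ be the in-sample prediction risk. Given a positive semi-definite kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the augmented predictor $\hat f_\lambda(x)=x^\top\hat\alpha+\hat g(x)$ solves
$$\min_{\alpha\in\mathbb R^d,\ g\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\big(Y_i-X_i^\top\alpha-g(X_i)\big)^2+\lambda\|g\|_K^2\Big\}.\tag{2}$$
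Standard KRR, denoted by $\tilde g_\lambda$, solves (2) with $\alpha=0$.

Bing and Wang (2026) prove the oracle inequality
$$\mathcal R(\hat f_\lambda-f^*)\le\inf_{\alpha,g}\Big\{\mathcal R(\langle\alpha,\cdot\rangle+g-f^*)+\lambda\|g\|_K^2\Big\}+\mathsf{Var}(\lambda)+\frac{\sigma^2d}n,\tag{3}$$
where $\mathsf{Var}(\lambda)$ is the variance of KRR. Their bound for KRR is the same, with $\alpha=0$ and without the last term. On this basis they describe $\hat f_\lambda$ as no worse than KRR up to $\sigma^2d/n$, and recommend it whenever $d$ is moderate. The corresponding statement about risks would be
$$\inf_\lambda\mathcal R(\hat f_\lambda-f^*)\ \lesssim\ \inf_\lambda\mathcal R(\tilde g_\lambda-f^*)+\frac{\sigma^2d}n.\tag{4}$$

Inequality (4) fails in a standard setting. Take $X_i\sim N(0,\mathbb I_d)$, $n=d^3$, the kernel $\exp(-\|x-x'\|^2/\gamma)$ with $\gamma$ proportional to $d$, and the nearly linear target $f^*(x)=x_1\exp\{-\|x\|^2/(\gamma+2)\}$. Theorem 6 shows that the right-hand side of (4) is $O(n^{-1/2})$, while the left-hand side is of order $n^{-1/3}$.

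Our main contribution is to find the exact replacement for (4). If $\mathcal R(f^*)\le1$ and KRR attains risk $r\to0$, then Theorem 1 gives, for every kernel and design,
$$\inf_\lambda\mathcal R(\hat f_\lambda-f^*)\le(3+o(1))\Big(\frac r{16}\Big)^{2/3}+\frac{\sigma^2d}n.\tag{5}$$
The Gaussian example therefore has the worst possible exponent. For full-rank fixed designs with distinct points, and when $nr\to\infty$ and $d/n=o(r^{2/3})$, we prove three matching results about the worst case over kernels and targets.

- The predictor $\hat f_\lambda$ uses the kernel matrix only after the linear functions have been projected out. Among all procedures with this property, linear or not, the minimax risk is asymptotically $r^{2/3}/3$ (Theorem 2).
- For $\hat f_\lambda$ itself, the constant in (5) is exact (Theorem 3).
- If an unknown linear trend may be added to the target, neither the ridge variant of Bing and Wang nor any iterate of their backfitting scheme improves this constant (Theorem 4).

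These results are consistent with (3) and with minimax optimality over balls of $\mathcal H_K$. They concern targets on which KRR does better than its oracle bound predicts.

Comparisons of regularization methods target by target have a precedent in Dhillon et al. (2013), who compare ridge and principal component regression. It is also known that KRR benefits from smoothness beyond $\mathcal H_K$, up to a saturation level (Li, Zhang and Lin, 2023), and this is the benefit that the linear term can remove. Takhanov and Assylbekov (2026) study (2) with general unpenalized features. They relate it to KRR with a projected kernel and examine the gain from leaving leading eigenfunctions unpenalized. Remark 2 explains why eigenvectors are a special case.

The closest earlier results come from spline smoothing. Rice and Rosenblatt (1983) showed that boundary behavior can slow the convergence of smoothing splines, and Rice (1986) showed that joint minimization biases the coefficient in a partially linear model. Speckman (1988) studied a remedy based on partial residuals, and Eubank and Speckman (1991) used this device to reduce the bias of linear smoothers. Their construction satisfies (4), as we recall in Proposition 1. To our knowledge, the general bound (5), its sharpness and the minimax theorem for the projected kernel are new.

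*Notation.* Functions are identified with their vectors of values at the design points. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^\top v/n$, take unit vectors with respect to $\|\cdot\|_n$, and write $u\otimes u=uu^\top/n$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Constants in $\lesssim$ and $\asymp$ may depend on $\sigma$ and on fixed kernel parameters.

## 2 The Predictors

Let $\mathbb Y$ and $\mathcal E$ be the response and error vectors. Let $\mathbb X$ be the $n\times d$ design matrix, assumed to have rank $d$. Denote by $P$ the orthogonal projection onto its column space, and set $Q=\mathbb I-P$. Define
$$\mathbb K_{ij}=\frac{K(X_i,X_j)}n,\qquad\mathbb V=Q\mathbb KQ,\qquad S_\lambda=\mathbb K(\mathbb K+\lambda\mathbb I)^{-1},\qquad R_\lambda=\mathbb I-S_\lambda.$$
The decreasingly ordered eigenvalues $\hat\mu_j$ of $\mathbb K$ and $\hat\nu_j$ of $\mathbb V$ interlace: $\hat\mu_{j+d}\le\hat\nu_j\le\hat\mu_j$. Given the design, a linear fit $H\mathbb Y$ has risk
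$$\|(\mathbb I-H)f^*\|_n^2+\frac{\sigma^2}n\|H\|_F^2.\tag{6}$$

For KRR, $H=S_\lambda$. For $\hat f_\lambda$, one has $H=P+\mathbb V(\mathbb V+\lambda\mathbb I)^{-1}$ (Bing and Wang, 2026, equation (10) and Lemma 1). More generally, call a nondecreasing function $\varphi:[0,\infty)\to[0,1]$ a *filter* if
$$a_\varphi=\sup_{x>0}x\{1-\varphi(x)\}^2\qquad\text{and}\qquad b_\varphi=\sup_{x>0}\frac{\varphi(x)}x$$
are finite, and put
$$\hat f^\varphi_\lambda=P\mathbb Y+\varphi(\mathbb V/\lambda)\mathbb Y.$$
The ridge filter $\varphi(x)=x/(1+x)$ gives $\hat f_\lambda$ and has $(a_\varphi,b_\varphi)=(1/4,1)$. The filter $\varphi(x)=(1-x^{-1/2})_+$ of Pinsker (1980) has $(a_\varphi,b_\varphi)=(1,4/27)$.

A *projected-kernel procedure* is any measurable, possibly randomized, rule that computes fitted values from $(\mathbb Y,\mathbb X,\mathbb V)$. It may use $\sigma$ and the level $r$ introduced below.

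**Remark 1** (Scope of the definition)**.** The class contains $\hat f_\lambda$ with $\lambda$ selected by any criterion computed from $\mathbb Y$ and the hat matrices, such as $C_p$ or generalized cross-validation. It also contains gradient descent and spectral cut-off applied to $\mathbb V$, and any aggregate of these fits. Dependence on the kernel through $\mathbb V$ alone is the invariance familiar from intrinsic kriging (Matheron, 1973).

## 3 Theoretical Analysis

Section 3.1 bounds the risk of the augmented predictor by a function of the risk of KRR. Section 3.2 shows that the bound is sharp.

### 3.1 An upper bound in terms of the risk of KRR

**Theorem 1.** *Consider model (1) with a fixed or random design and any kernel. Let $L,r>0$. Suppose that $\mathcal R(f^*)\le L^2$ and that $\mathcal R(\tilde g_{\lambda_0}-f^*)\le r$ for some $\lambda_0>0$. Then every filter $\varphi$ satisfies*
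$$\inf_{\lambda>0}\mathcal R(\hat f^\varphi_\lambda-f^*)\le\Big\{\sqrt3\Big(\frac{a_\varphi b_\varphi Lr}4\Big)^{1/3}+\sqrt r\Big\}^2+\frac{\sigma^2d}n.$$

*Proof.* See Appendix A.1. ∎

When $r/L^2\to0$, the first term is asymptotically $3(Lr/16)^{2/3}$ for the ridge filter, which gives (5). For Pinsker's filter it is asymptotically $(Lr)^{2/3}/3$.

**Remark 2** (Why the bounds are ordered and the risks are not)**.** For a fixed design, the infimum in (3) equals $\langle f^*,(\mathbb I-H)f^*\rangle_n$, and adding the linear term decreases the matrix $\mathbb I-H$. The squared bias involves $(\mathbb I-H)^2$, and squaring does not preserve the order of matrices. More precisely, eliminating $g$ from (2) gives
$$\mathbb I-H=\big\{\mathbb I-R_\lambda\mathbb X(\mathbb X^\top R_\lambda\mathbb X)^{-1}\mathbb X^\top\big\}R_\lambda.$$
The factor in braces projects onto the range of $Q$ along the range of $R_\lambda\mathbb X$. A projection is a contraction exactly when it is orthogonal, and $R_\lambda$ is invertible. Hence $\hat f_\lambda$ has no larger bias than $\tilde g_\lambda$ for every target if and only if $Q\mathbb KP=0$. This requires the linear functions to be spanned by eigenvectors of $\mathbb K$.

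### 3.2 Matching lower bounds under the fixed design

For a given design, define
$$\mathcal C(r)=\big\{(K,f^*):\ \|f^*\|_n\le1\ \text{ and }\ \mathcal R(\tilde g_\lambda-f^*)\le r\text{ for some }\lambda>0\big\}.$$
Limits are taken as $n\to\infty$, with $d$ and $r$ allowed to depend on $n$. Write $\bar r=r-\sigma^2/n$.

**Assumption 1.** The design points are deterministic and distinct, $1\le d\le n/2$, and $2\sigma^2/n\le r\to0$.

**Assumption 2.** $nr\to\infty$ and $d/n=o(r^{2/3})$.

The lower bounds need only Assumption 1. Assumption 2 makes the parametric terms negligible, and in particular gives $\bar r/r\to1$.

**Theorem 2.** *Under model (1) and Assumption 1,*
$$\inf_{\bar f}\ \sup_{(K,f^*)\in\mathcal C(r)}\mathcal R(\bar f-f^*)\ge\Big(\frac13+o(1)\Big)\bar r^{2/3},$$
*where the infimum runs over all projected-kernel procedures. If Assumption 2 also holds, this is an equality, attained by Pinsker's filter.*

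*Proof.* See Appendix A.2. ∎

**Remark 3** (The loss is one of information)**.** A procedure that sees $\mathbb K$ can attain risk $2r$ throughout $\mathcal C(r)$. It suffices to run KRR with the smallest $\lambda\ge0$ whose variance is at most $r$, because the bias increases with $\lambda$. The gap between $r$ and $r^{2/3}$ is therefore the cost of replacing $\mathbb K$ by $\mathbb V$. One covariate is enough to produce it. With $d=1$ and $r=2\sigma^2/n$, KRR has the parametric rate, while every projected-kernel procedure has worst-case risk at least of order $n^{-2/3}$.

The next theorem identifies the constant for $\hat f_\lambda$, even when $\lambda$ is chosen with knowledge of $K$ and $f^*$.

**Theorem 3.** *Under model (1) and Assumption 1,*
$$\sup_{(K,f^*)\in\mathcal C(r)}\ \inf_{\lambda>0}\mathcal R(\hat f_\lambda-f^*)\ge(3+o(1))\Big(\frac{\bar r}{16}\Big)^{2/3}.$$
*If Assumption 2 also holds, this is an equality.*

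*Proof.* See Appendix A.3. ∎

Since $3/16^{2/3}\approx0.472$, a better use of the projected kernel can lower the worst-case constant from $0.472$ to $1/3$, and no further. The extremal kernels in both theorems are bounded and continuous, but they depend on $n$ and on the design. Section 5 treats standard kernels.

## 4 Ridge Penalty, Backfitting and Partial Residuals

Bing and Wang consider two variants that use more of the kernel than $\mathbb V$. The first, $\hat f_{\lambda,\mu}$, adds $\mu\|\alpha\|^2$ to (2). The second, $\hat f_\lambda^{(T)}$, starts from $\hat g_0=0$ and iterates
$$\hat\alpha_t=(\mathbb X^\top\mathbb X)^{-1}\mathbb X^\top(\mathbb Y-\hat g_{t-1}),\qquad\hat g_t=S_\lambda(\mathbb Y-\mathbb X\hat\alpha_t).$$
Its fit is $\mathbb X\hat\alpha_T+\hat g_T$, and $T=1$ gives their two-step procedure. Let $\mathcal A$ consist of all these predictors, with deterministic $\lambda>0$, $\mu\in[0,\infty]$ and $T\ge1$.

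The choice $\mu=\infty$ is KRR, so $\mathcal A$ attains risk $r$ on $\mathcal C(r)$. The purpose of a linear component, however, is to handle an unknown trend. We therefore consider
$$\mathcal C_+(r)=\big\{(K,f+\langle\alpha,\cdot\rangle):\ (K,f)\in\mathcal C(r),\ \alpha\in\mathbb R^d\big\}.$$
On this class KRR would attain risk $r$ if the trend were known.

**Theorem 4.** *Under model (1) and Assumption 1,*
$$\sup_{(K,f^*)\in\mathcal C_+(r)}\ \inf_{\bar f\in\mathcal A}\mathcal R(\bar f-f^*)\ge(3+o(1))\Big(\frac{\bar r}{16}\Big)^{2/3}.$$
*If Assumption 2 also holds, this is an equality.*

*Proof.* See Appendix B. ∎

The unknown trend itself costs at most $\sigma^2d/n$. Following Speckman (1988), define
$$\check\alpha=\arg\min_\alpha\|R_\lambda(\mathbb Y-\mathbb X\alpha)\|_n^2,\qquad\check f_\lambda=\mathbb X\check\alpha+S_\lambda(\mathbb Y-\mathbb X\check\alpha).$$
The following is a form of the bias reduction principle of Eubank and Speckman (1991). We include its proof for completeness and claim no novelty for it.

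**Proposition 1.** *Under model (1), for every fixed design and $\lambda>0$,*
$$\mathcal R(\check f_\lambda-f^*)\le\min_\alpha\|R_\lambda(f^*-\mathbb X\alpha)\|_n^2+\frac{\sigma^2}n\|S_\lambda\|_F^2+\frac{\sigma^2d}n.$$
*In particular, $\inf_\lambda\mathcal R(\check f_\lambda-f^*)\le r+\sigma^2d/n$ on $\mathcal C_+(r)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $R_\lambda\mathbb X$. The hat matrix satisfies $\mathbb I-H=(\mathbb I-\Pi)R_\lambda$, which gives the first term. Moreover $H=\Pi+(\mathbb I-\Pi)S_\lambda$, and the two summands have orthogonal ranges. Hence $\|H\|_F^2\le d+\|S_\lambda\|_F^2$. ∎

Joint minimization estimates $\alpha$ by weighted least squares with weight $R_\lambda$, while $\check f_\lambda$ uses the weight $R_\lambda^2$. This difference accounts for the whole gap between $r^{2/3}$ and $r$.

## 5 Two Standard Kernels

We now show that (4) fails for both families of kernels used in the simulations of Bing and Wang.

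### 5.1 Spline kernel

Here the dimension, the kernel and the target are all fixed. The case $\beta=2$ is one of the regression functions in their first experiment, although we use an equispaced design in place of a uniform random one.

**Theorem 5.** *In model (1), let $X_i=i/n$, $q>1/2$, and*
$$K(x,x')=1+\sum_{k\ne0}|k|^{-2q}e^{2\pi\mathrm ik(x-x')},\qquad f^*(x)=\beta x+\sin(2\pi x).$$
*For every $\beta\in\mathbb R$, as $n\to\infty$,*
$$\inf_\lambda\mathcal R(\hat f_\lambda-f^*)\asymp n^{-1+\frac1{4q}},\qquad\inf_\lambda\mathcal R(\check f_\lambda-f^*)\lesssim n^{-1+\frac1{4q+1}}.$$
*For $\beta=0$, KRR also attains the second rate. For $\beta=2$, the smallest risk over all of $\mathcal A$ has the first rate.*

*Proof.* See Appendix C.1. ∎

For $q=1$ the two rates are $n^{-3/4}$ and $n^{-4/5}$. The linear term breaks periodicity and creates a boundary bias akin to that found by Rice and Rosenblatt (1983).

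### 5.2 Gaussian kernel

The next example attains the exponent $2/3$. Its bandwidth has the order given by the median rule of Bing and Wang, which yields $\gamma\approx0.4d$ for this design.

**Theorem 6.** *Fix $c>0$. In model (1), let $n=d^3$, let the $X_i$ be i.i.d. $N(0,\mathbb I_d)$, and set $\gamma=cd$,*
$$K(x,x')=e^{-\|x-x'\|^2/\gamma},\qquad f^*(x)=x_1e^{-\|x\|^2/(\gamma+2)}.$$
*Then, as $d\to\infty$,*
$$\inf_{\lambda>0}\mathcal R(\tilde g_\lambda-f^*)\lesssim n^{-1/2},\qquad\mathbb E\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_n^2\asymp n^{-1/3}.$$

*Proof.* See Appendix C.2. ∎

The second infimum is inside the expectation, so the lower bound covers every data-driven choice of $\lambda$ at this bandwidth. The term $\sigma^2d/n=\sigma^2n^{-2/3}$ is smaller than both rates. The proof also shows that $f^*$ is within squared distance $O(1/d)$ of a linear function, so the loss occurs for a target that appears to favor the linear component.

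# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5.

In the constructions we specify only a positive semi-definite matrix $\mathbb K$ and a vector $f\in\mathbb R^n$. This suffices when the design points are distinct. Choose bounded continuous functions $\chi_1,\dots,\chi_n$ with $\chi_i(X_j)=\mathbf 1\{i=j\}$. Then $K(x,x')=n\chi(x)^\top\mathbb K\chi(x')$ and $f^*(x)=\chi(x)^\top f$ have the prescribed values.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Write $a=a_\varphi$ and $b=b_\varphi$. The squared bias and variance of $\tilde g_{\lambda_0}$ are
$$B=\mathbb E\|R_{\lambda_0}f^*\|_n^2,\qquad W=\frac{\sigma^2}n\mathbb E\|S_{\lambda_0}\|_F^2,$$
and $B+W\le r$. Put $M_\lambda=\{\mathbb I-\varphi(\mathbb V/\lambda)\}Q$. Since $\varphi(0)=0$, formula (6) gives
$$\mathcal R(\hat f_\lambda^\varphi-f^*)=B_\varphi(\lambda)+W_\varphi(\lambda)+\frac{\sigma^2d}n,$$
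where
$$B_\varphi(\lambda)=\mathbb E\|M_\lambda f^*\|_n^2,\qquad W_\varphi(\lambda)=\frac{\sigma^2}n\mathbb E\sum_j\varphi(\hat\nu_j/\lambda)^2.$$
We bound both terms at $\lambda=t\lambda_0$, for $t>0$.

*Bias.* Let $e=R_{\lambda_0}f^*$ and $w=\mathbb K^{1/2}e/\lambda_0$. Then $f^*=\mathbb K^{1/2}w+e$, and
$$\lambda_0\,\mathbb E\|w\|_n^2=\mathbb E\langle e,S_{\lambda_0}f^*\rangle_n\le L\sqrt B.$$
Also $\|M_\lambda\|_{\rm op}\le1$ and
$$\|M_\lambda\mathbb K^{1/2}\|_{\rm op}^2=\big\|\{\mathbb I-\varphi(\mathbb V/\lambda)\}^2\,\mathbb V\big\|_{\rm op}\le a\lambda.$$
The triangle inequality yields
$$\sqrt{B_\varphi(t\lambda_0)}\le\big(atL\sqrt B\big)^{1/2}+\sqrt B.\tag{7}$$

*Variance.* For $x>0$,
$$\varphi(x/t)\,\frac{1+x}x=\frac{\varphi(x/t)}x+\varphi(x/t)\le\frac bt+1.$$
Apply this with $x=\hat\mu_j/\lambda_0$, and use $\hat\nu_j\le\hat\mu_j$ and the monotonicity of $\varphi$. This gives
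$$\sqrt{W_\varphi(t\lambda_0)}\le\frac bt\sqrt W+\sqrt W.\tag{8}$$

*Choice of $t$.* Let $D=(abLr/4)^{2/3}$. Since $\sqrt{BW}\le r/2$, we have $abL\sqrt{BW}\le2D^{3/2}$. Hence there is $t>0$ with
$$\frac bt\sqrt W\le\sqrt D\qquad\text{and}\qquad atL\sqrt B\le2D.\tag{9}$$
For this $t$, the triangle inequality in $\mathbb R^2$ gives
$$\big\{B_\varphi(t\lambda_0)+W_\varphi(t\lambda_0)\big\}^{1/2}\le\sqrt{3D}+\sqrt{B+W}\le\sqrt{3D}+\sqrt r.\qquad∎$$

### A.2 Proof of Theorem 2

*Construction.* Set $\varepsilon=\bar r^{2/3}/2$, $N=\lfloor2n\varepsilon/\sigma^2\rfloor$ and $\eta=\sigma^2N/n$. By Assumption 1,
$$N\to\infty,\qquad N=o(n),\qquad\eta\le2\varepsilon,\qquad\eta/\varepsilon\to2.$$
Fix a unit vector $z$ in the range of $P$. Fix an $N$-dimensional subspace $E$ of the range of $Q$, with orthogonal projection $\Pi$. For each unit vector $u\in E$, define
$$f_u=\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,u,\qquad\mathbb K_u=f_u\otimes f_u+\varepsilon(\Pi-u\otimes u).$$

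The unit vector $f_u$ is an eigenvector of $\mathbb K_u$ with eigenvalue $1$. The only other nonzero eigenvalue is $\varepsilon$, with multiplicity $N-1$. By (6), KRR has risk at most
$$\lambda^2+\frac{\sigma^2}n+\frac{\eta\varepsilon^2}{\lambda^2}.$$
At $\lambda^2=\varepsilon\sqrt\eta$ this equals $\sigma^2/n+2\varepsilon\sqrt\eta\le\sigma^2/n+(2\varepsilon)^{3/2}=r$. Thus every pair $(\mathbb K_u,f_u)$ belongs to $\mathcal C(r)$. On the other hand,
$$Q\mathbb K_uQ=\varepsilon\,u\otimes u+\varepsilon(\Pi-u\otimes u)=\varepsilon\Pi,$$
which does not depend on $u$.

*Lower bound.* We use the classical geometric argument going back to Stein (1956). Draw $u$ uniformly from the unit sphere of $E$. The matrices $\mathbb X$ and $\mathbb V$ are constant. The vector $(\mathbb I-\Pi)\mathbb Y$ is independent of $(u,y)$, where
$$y=\Pi\mathbb Y=\sqrt\varepsilon\,u+\Pi\mathcal E.$$
Hence the average risk of any projected-kernel procedure is at least the Bayes risk for estimating $\sqrt\varepsilon\,u$ from $y$.

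The posterior law of $u$ is invariant under orthogonal maps of $E$ that fix $y$, so its mean is a multiple of $y$. The Bayes risk is therefore at least the expected squared distance from $\sqrt\varepsilon\,u$ to the line through $y$, namely
$$\varepsilon\,\mathbb E\Big[1-\frac{\langle u,y\rangle_n^2}{\|y\|_n^2}\Big].$$
Since $N\to\infty$ and $\eta/\varepsilon\to2$, we have $\langle u,y\rangle_n/\sqrt\varepsilon\to1$ and $\|y\|_n^2/\varepsilon\to3$ in probability. By bounded convergence, the last display equals $(2/3+o(1))\varepsilon=(1/3+o(1))\bar r^{2/3}$.

*Upper bound.* We need a choice of $\lambda$ that does not use $\mathbb K$ or $f^*$. Take Pinsker's filter and $L=1$ in Appendix A.1, so that $D=r^{2/3}/9$. Let $\hat\lambda$ be the smallest $\lambda\ge0$ with
$$W_\varphi(\lambda)\le(\sqrt D+\sqrt r)^2,$$
where $\lambda=0$ is understood as a limit. This value depends only on $\mathbb V$, $\sigma$ and $r$.

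For any pair in $\mathcal C(r)$, (8) and (9) imply $\hat\lambda\le t\lambda_0$. The right-hand side of (7) increases with $t$, so $B_\varphi(\hat\lambda)\le(\sqrt{2D}+\sqrt r)^2$. Uniformly over $\mathcal C(r)$, the risk is thus at most
$$(\sqrt{2D}+\sqrt r)^2+(\sqrt D+\sqrt r)^2+\frac{\sigma^2d}n.$$
Under Assumption 2 this is $(3+o(1))D=(1/3+o(1))\bar r^{2/3}$. ∎

### A.3 Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, set
$$\varepsilon=(2\bar r^2)^{1/3},\qquad\delta=\varepsilon^{1/4},\qquad N=\Big\lfloor\frac{n\varepsilon}{8\sigma^2\delta^2}\Big\rfloor.$$
Again $N\to\infty$ and $N=o(n)$. Let $z$ be a unit eigenvector of $\mathbb X\mathbb X^\top$ with positive eigenvalue. In the range of $Q$, choose a unit vector $u$ and an $N$-dimensional subspace $E$ orthogonal to $u$, with projection $\Pi$. Define
$$f=\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,u,\qquad\mathbb K=f\otimes f+\delta\varepsilon\Pi.\tag{10}$$

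For $f^*=f$, KRR has risk at most $\lambda^2+\sigma^2/n+\varepsilon^3/(8\lambda^2)$. The minimum of this bound is $\sigma^2/n+(\varepsilon^3/2)^{1/2}=r$, so the pair belongs to $\mathcal C(r)$.

Here $Qf=\sqrt\varepsilon\,u$ and $\mathbb V=\varepsilon\,u\otimes u+\delta\varepsilon\Pi$. At $\lambda=\varepsilon t$, keeping only the bias and the variance in $E$ gives
$$\mathcal R(\hat f_\lambda-f)\ge\frac{\varepsilon t^2}{(1+t)^2}+\frac{\sigma^2N}n\frac{\delta^2}{(t+\delta)^2}\ge\frac N{N+1}\,\varepsilon\,G_\delta(t),\tag{11}$$
where
$$G_\delta(t)=\frac{t^2}{(1+t)^2}+\frac1{8(t+\delta)^2}.$$

The derivative of $G_0$ has the sign of $8t^4/(1+t)^3-1$. This expression is increasing and vanishes at $t=1$, so $G_0\ge G_0(1)=3/8$. For $t\ge1/4$ we have $G_\delta(t)\ge(1+4\delta)^{-2}G_0(t)$. For $t<1/4$ and $\delta\le1/4$ we have $G_\delta(t)\ge1/2$. Uniformly in $\lambda$, the risk is therefore at least
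$$\Big(\frac38+o(1)\Big)\varepsilon=(3+o(1))\Big(\frac{\bar r}{16}\Big)^{2/3}.\qquad∎$$

## B Proof of Theorem 4

The following lemma gives a situation in which shrinkage and early stopping can only increase the bias.

**Lemma 1.** *Suppose that $\mathbb X$ is a single column $z$. Let $f$ be an eigenvector of $\mathbb K$ for its largest eigenvalue, with $\langle z,f\rangle_n>0$. For $\lambda>0$, put*
$$a_k=\frac{\langle z,R_\lambda^kf\rangle_n}{\langle z,R_\lambda^kz\rangle_n},\qquad k=0,1,2.$$
*If $f^*=f-\beta z$, then $\hat f_\lambda$ has squared bias $\|R_\lambda(f-a_1z)\|_n^2$. If moreover $\beta\ge a_0$, then every predictor in $\mathcal A$ with kernel penalty $\lambda$ has at least this squared bias.*

*Proof.* Let $\varrho>0$ be the smallest eigenvalue of $R_\lambda$, so that $R_\lambda f=\varrho f$. Then $a_k=\langle z,f\rangle_n/\langle z,(R_\lambda/\varrho)^kz\rangle_n$, which shows that $a_2\le a_1\le a_0$.

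Each predictor in question has the form $\hat\alpha z+S_\lambda(\mathbb Y-\hat\alpha z)$ with $\hat\alpha$ linear in $\mathbb Y$. Its squared bias is $\|R_\lambda(f-az)\|_n^2$, where $a=\mathbb E\hat\alpha+\beta$. This quadratic in $a$ increases on $[a_2,\infty)$, so it suffices to show that $a\ge a_1$.

For $\hat f_{\lambda,\mu}$, eliminating $g$ gives $\hat\alpha=\langle z,R_\lambda\mathbb Y\rangle_n/(\langle z,R_\lambda z\rangle_n+\mu)$. Hence $a$ is a convex combination of $a_1$ and $\beta\ge a_1$, and $a=a_1$ when $\mu=0$.

For backfitting, the successive values of $a$ satisfy $a^{(1)}=a_0$ and
$$a^{(t+1)}=\frac{\langle z,R_\lambda z\rangle_n\,a_1+\langle z,S_\lambda z\rangle_n\,a^{(t)}}{\|z\|_n^2}.$$
They all lie in $[a_1,a_0]$. ∎

*Proof of Theorem 4.* The family $\mathcal A$ contains $\hat f_\lambda$, whose risk is unchanged when a linear function is added to the target. Theorem 1 therefore gives the upper bound.

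For the lower bound, use (10) with $f^*=f-z$. This pair belongs to $\mathcal C_+(r)$. The plane $\operatorname{span}(z,u)$ and the subspace $E$ are invariant under both $\mathbb K$ and $\mathbb X\mathbb X^\top$. Every hat matrix in $\mathcal A$ is thus block diagonal with respect to these two subspaces and their orthogonal complement.

On $E$, the matrix $\mathbb X^\top$ vanishes, so the hat matrix acts as $S_\lambda$. This contributes the variance term in (11). On the plane, it acts as the corresponding predictor with one feature proportional to $z$, and the proportionality constant only rescales $\mu$. Lemma 1 applies with $\beta=1\ge\sqrt{1-\varepsilon}=a_0$, so the squared bias is at least the bias term in (11). Hence the lower bound in (11) holds for every member of $\mathcal A$, and the conclusion follows as in Appendix A.3. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5

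Take $z(x)=x$ and $f(x)=-\sin(2\pi x)$, so that $-f^*=f-\beta z$. Changing the sign of the target does not affect (6).

The matrix $\mathbb K$ is circulant. At frequency $k$, with $-n/2<k\le n/2$, its eigenvalue is
$$m_k=\sum_{l\equiv k\ ({\rm mod}\ n)}\max(1,|l|)^{-2q}=\max(1,|k|)^{-2q}+O(n^{-2q}),$$
and the remainder is nonnegative. Convexity of $x\mapsto x^{-2q}$ gives $m_1\ge m_0$. Hence, for large $n$, the largest eigenvalue is $m_1=m_{-1}$, and $f$ is a corresponding eigenvector. Also $\langle z,f\rangle_n\to1/(2\pi)$ and $a_0\to3/(2\pi)<2$. The bias formula of Lemma 1 thus applies for every $\beta$, and its comparison applies for $\beta=2$.

The discrete Fourier coefficients of $z$ satisfy $|z_0|\asymp1$ and $|z_k|=\{2n\sin(\pi|k|/n)\}^{-1}$ for $k\ne0$. Thus $|z_k|\asymp(1+|k|)^{-1}$.

First let $n^{-2q}\le\lambda\le1$, and put $J=\lambda^{-1/(2q)}\in[1,n]$. The eigenvalues of $R_\lambda$ satisfy
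$$\varrho_k\asymp\min\Big\{1,\Big(\frac{1+|k|}J\Big)^{2q}\Big\}.$$
Splitting each sum at $|k|=J/2$ and using $2q>1$ gives
$$\|S_\lambda\|_F^2\asymp J,\qquad\sum_k\varrho_k^p|z_k|^2\asymp\sum_{k\ne\pm1}\varrho_k^p|z_k|^2\asymp\frac1J\quad(p=1,2).$$
It follows that $a_1\asymp\lambda J$. The vector $f$ has only the frequencies $\pm1$, and $\|R_\lambda f\|_n^2\asymp\lambda^2$. Therefore
$$\|R_\lambda(f-a_1z)\|_n^2\asymp\lambda^2J=J^{1-4q}.$$
The upper bound here is the triangle inequality, and the lower bound follows by dropping the frequencies $\pm1$.

Every hat matrix $H$ in $\mathcal A$ differs from $S_\lambda$ by a matrix of rank at most one. Hence $\|H\|_F^2$ is at least the sum of all but the largest squared eigenvalue of $S_\lambda$. That eigenvalue is repeated, so $\|H\|_F^2\ge\|S_\lambda\|_F^2/2$. The risk of $\hat f_\lambda$, and of every member of $\mathcal A$ when $\beta=2$, is thus at least a constant times
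$$J^{1-4q}+\frac Jn\gtrsim n^{-1+1/(4q)}.$$

For $\lambda<n^{-2q}$, monotonicity gives $\|S_\lambda\|_F^2\gtrsim n$, so the variance is bounded away from zero. For $\lambda>1$, the squared bias of $\hat f_\lambda$ is at least its value at $\lambda=1$, which is also bounded away from zero. By Lemma 1, the same holds for all of $\mathcal A$ when $\beta=2$. This proves the lower bounds.

For the upper bounds, $\hat f_\lambda$ has variance at most $\sigma^2(1+\|S_\lambda\|_F^2)/n$, and the choice $J=n^{1/(4q)}$ gives its rate. By Proposition 1, $\check f_\lambda$ has risk $O(J^{-4q}+J/n)$, as does KRR when $\beta=0$. The choice $J=n^{1/(4q+1)}$ gives the second rate. ∎

### C.2 Proof of Theorem 6

We first show that a random choice of $\lambda$ cannot avoid both the bias and the variance.

**Lemma 2.** *Fix the design and $\lambda_0>0$, and let*
$$B_0=\|\lambda_0(\mathbb V+\lambda_0\mathbb I)^{-1}Qf^*\|_n^2,\qquad W_0=\frac{\sigma^2}n\sum_j\Big(\frac{\hat\nu_j}{\hat\nu_j+\lambda_0}\Big)^2.$$
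*Then $\mathbb E\inf_\lambda\|\hat f_\lambda-f^*\|_n^2\ge\min(B_0,W_0)/40$.*

*Proof.* We may assume $B_0,W_0>0$. Choose an orthonormal eigenbasis of $\mathbb V$ on the range of $Q$ in which the coordinates $\theta_j$ of $f^*$ are nonnegative. The noise coordinates $\xi_j$ are i.i.d. $N(0,\sigma^2/n)$. With $\varphi_j=\hat\nu_j/(\hat\nu_j+\lambda)$, the $j$th coordinate of the error is $\varphi_j\xi_j-(1-\varphi_j)\theta_j$.

Let $I_j=\mathbf 1\{\xi_j\le-\sigma/\sqrt n\}$. These are independent Bernoulli variables whose mean $p$ satisfies $p^2>1/40$. When $I_j=1$, the squared error in coordinate $j$ is at least both $(1-\varphi_j)^2\theta_j^2$ and $\varphi_j^2\sigma^2/n$. Use the first bound for $\lambda\ge\lambda_0$ and the second for $\lambda\le\lambda_0$. Monotonicity in $\lambda$ gives
$$\inf_\lambda\|\hat f_\lambda-f^*\|_n^2\ge\min(B_0U,W_0U')\ge\min(B_0,W_0)\,UU',$$
where $U$ and $U'$ are convex combinations of the $I_j$ with deterministic weights. Since $\mathbb EI_jI_k\ge p^2$ for all $j,k$, we have $\mathbb EUU'\ge p^2$. ∎

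*Proof of Theorem 6.* Let $Z,Z'$ be independent $N(0,\mathbb I_d)$ vectors. As is usual for kernels in high dimension (El Karoui, 2010), we expand in the inner product. Write
$$K(x,x')=w(x)w(x')e^s,\qquad w(x)=e^{-\|x\|^2/\gamma},\qquad s=\frac{2x^\top x'}\gamma.$$
We use the facts that $w(x)w(x')e^{|s|}\le1$ and that, at $(Z,Z')$, $\mathbb Es^{2k}\lesssim d^{-k}$ for each fixed $k$.

*Step 1: the risk of KRR.* A Gaussian integral gives
$$f^*(x)=\mathbb E[K(x,Z)h(Z)],\qquad h(x)=Ax_1,\qquad A=\frac{\gamma+2}2\Big(1+\frac2\gamma\Big)^{d/2}\lesssim d.$$
Let $g=n^{-1}\sum_ih(X_i)K(X_i,\cdot)$. Its vector of values is $\mathbb Kh$. It is an average of i.i.d. elements of $\mathcal H_K$ with mean $f^*$, so $\mathbb E\|g-f^*\|_K^2\le A^2/n$.

We have $\|R_\lambda\mathbb K\|_{\rm op}\le\lambda$. Also $\|R_\lambda v\|_n^2\le\lambda\|v\|_K^2$ for $v\in\mathcal H_K$, by comparing the noiseless KRR objective at its minimizer and at $v$. Hence
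$$\mathbb E\|R_\lambda f^*\|_n^2\le2\lambda^2A^2+\frac{2\lambda A^2}n.$$

For the variance, split $K$ into $w(x)w(x')(1+s)$, which has rank at most $d+1$, and a positive semi-definite remainder $K'$. The remainder satisfies $|K'(x,x')|\le s^2/2$ and $K'(x,x)\le1$. Its kernel matrix therefore has $\mathbb E\|\mathbb K'\|_F^2\lesssim n^{-1}+d^{-2}$. By Weyl's inequality,
$$\mathbb E\|S_\lambda\|_F^2\le d+1+\lambda^{-2}\,\mathbb E\|\mathbb K'\|_F^2\lesssim d+(\lambda d)^{-2}.$$
At $\lambda=d^{-7/4}$, the squared bias and the variance are both $O(d^{-3/2})=O(n^{-1/2})$. Since $\mathcal R(f^*)\le1$, Theorem 1 now gives the upper bound $O(n^{-1/3})$ for $\hat f_\lambda$.

It remains to bound $B_0$ and $W_0$ from below at $\lambda_0=d^{-2}$.

*Step 2: the size of the nonlinear part.* Put
$$\psi(x)=e^{-\|x\|^2/(\gamma+2)},\qquad a=\mathbb E[Z_1^2\psi(Z)],\qquad u(x)=x_1\{\psi(x)-a\}.$$
Then $Qf^*=Qu$ and $\mathbb E[u(Z)Z]=0$.

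Let $\psi_0=e^{-d/(\gamma+2)}$. Both $|\psi(Z)-\psi_0|$ and $|w(Z)-e^{-1/c}|$ are at most $\big|\|Z\|^2-d\big|/\gamma$. They are therefore $O(d^{-1/2})$ in every fixed $L^k$ norm, and so are $\psi(Z)-a$ and $u(Z)$.

By the central limit theorem and the delta method, $\sqrt d\{\psi(Z)-\psi_0\}$ converges, jointly with $Z_1$, to an independent $N(0,\tau^2)$ variable, where $\tau^2=2e^{-2/c}/c^2$. The moment bounds give uniform integrability. Hence $\sqrt d(a-\psi_0)\to0$ and $d\,\mathbb Eu(Z)^2\to\tau^2$. By Chebyshev's inequality, $d\|u\|_n^2\to\tau^2$ in probability.

Next,
$$\mathbb E\Big\|\frac{\mathbb X^\top\mathbb X}n-\mathbb I_d\Big\|_F^2=\frac{d(d+1)}n\to0,\qquad\mathbb E\Big\|\frac{\mathbb X^\top u}n\Big\|^2=\frac{\mathbb E[u(Z)^2\|Z\|^2]}n\lesssim\frac1n.$$
It follows that
$$\|Pu\|_n^2=O_P(d^{-3}),\qquad d\,\|Qu\|_n^2\to\tau^2\ \text{ in probability}.\tag{12}$$

*Step 3: the bias.* We claim that
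$$\mathbb E[u(Z)K(Z,Z')u(Z')]\lesssim d^{-3}.\tag{13}$$
Since $u$ is odd and $w$ is even, we may replace $e^s$ by $\sinh s=s+(\sinh s-s)$.

By symmetry and $\mathbb E[u(Z)Z_1]=0$, the term $s$ contributes
$$\frac2\gamma\big\|\mathbb E[u(Z)w(Z)Z]\big\|^2=\frac2\gamma\Big(\mathbb E\big[u(Z)Z_1\{w(Z)-e^{-1/c}\}\big]\Big)^2\lesssim d^{-3}.$$

In the remaining term, every factor other than $Z_1Z_1'$ is invariant under simultaneous permutations of the coordinates of $Z$ and $Z'$. We may thus replace $Z_1Z_1'$ by $Z^\top Z'/d=cs/2$. Using $|\sinh s-s|\le|s|^3e^{|s|}/6$, the term is at most
$$\frac c{12}\,\mathbb E\big[s^4\,|\psi(Z)-a|\,|\psi(Z')-a|\big]\le\frac c{12}(\mathbb Es^8)^{1/2}\,\mathbb E\{\psi(Z)-a\}^2\lesssim d^{-3}.$$
This proves (13).

The diagonal terms of $\mathbb E\langle u,\mathbb Ku\rangle_n$ contribute $\mathbb Eu(Z)^2/n$, so (13) gives $\langle u,\mathbb Ku\rangle_n=O_P(d^{-3})$. Since $\|\mathbb K\|_{\rm op}\le\operatorname{Tr}\mathbb K=1$,
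$$\|\mathbb K^{1/2}Qu\|_n\le\|\mathbb K^{1/2}u\|_n+\|Pu\|_n=O_P(d^{-3/2}).$$
With (12), this shows that
$$\bar\nu:=\frac{\langle Qu,\mathbb VQu\rangle_n}{\|Qu\|_n^2}=O_P(d^{-2}).$$
Jensen's inequality for the convex function $\nu\mapsto(1+\nu/\lambda_0)^{-2}$ gives $B_0\ge\|Qu\|_n^2(1+\bar\nu/\lambda_0)^{-2}$. Hence there is $c_1>0$ such that $B_0\ge c_1/d$ with probability at least $3/4$, for all large $d$.

*Step 4: the variance.* Let $M=d(d-1)/2$, and let $\Psi$ be the $n\times M$ matrix of the features $w(x)x_jx_k$, $j<k$. Keeping only these terms in the expansion of $e^s$ gives
$$\mathbb K\succeq\frac4{\gamma^2n}\Psi\Psi^\top.$$
By sign symmetry the features are orthogonal in $L^2$. Their common second moment $m$ tends to $e^{-2/c}$, and their fourth moments are bounded. Thus
$$\mathbb E\big\|\Psi^\top\Psi/n-m\mathbb I_M\big\|_F^2\lesssim M^2/n=o(M).$$
With probability tending to one, at least $M/2$ eigenvalues of $\Psi^\top\Psi/n$ therefore exceed $m/2$. By interlacing, at least $M/2-d$ eigenvalues of $\mathbb V$ then exceed $2m/\gamma^2\asymp\lambda_0$. On this event $W_0\gtrsim M/n\asymp1/d$.

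Steps 3 and 4 show that $\min(B_0,W_0)\gtrsim1/d$ with probability at least $1/2$, for all large $d$. Applying Lemma 2 conditionally on the design gives
$$\mathbb E\inf_\lambda\|\hat f_\lambda-f^*\|_n^2\gtrsim\frac1d=n^{-1/3}.\qquad∎$$
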